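\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\begin{document}
\title{Exact Cooptimization of Safety and Performance by State Feedback from Most Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To cooptimize safety and performance, one seeks a single state-feedback controller that solves a state-constrained optimal control problem from every feasible initial condition. In this work, we show that this goal can be met exactly outside an arbitrarily small set. We consider finite-horizon control-affine problems with bounded Lipschitz dynamics and costs, a Lipschitz constraint function, a compact convex control set, and a running cost that is convex in the control. We assume neither controllability nor continuity of the value function. Given a finite measure on initial conditions and $\eps>0$, we construct a memoryless, generally discontinuous feedback with the following properties. From all feasible initial conditions outside a set of measure less than $\eps$, the closed loop has a unique Carath\'eodory solution, this solution is exactly safe and exactly optimal, and all sample-and-hold trajectories converge to it. From the remaining feasible initial conditions, fast sampling keeps the constraint violation below $\eps$. If the running cost is independent of the control, or if optimal controls are continuous in time, then the sampled costs also converge on the first set and are $\eps$-optimal on the second. Two examples show that the exceptional set cannot be taken to be null, even for smooth data, and cannot be taken to be closed, even without constraints.
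\end{abstract}

\begin{IEEEkeywords}
Optimal control, State constraints, Feedback synthesis, Sample-and-hold control
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} autonomous system should perform its task as well as its safety requirement allows. Wang, Dhande, and Bansal \cite{wang24} made this precise as the search for one state-feedback controller that solves a state-constrained optimal control problem at every state and time. They replace the state constraint by a control constraint and read the controller from the gradients of two value functions. As they point out, this requires both functions to be differentiable. Without a controllability condition such as the one in \cite{soner86}, the constrained value function need not even be continuous. It is then unclear whether the desired controller exists.

Earlier approaches to optimal feedback fall into two groups, according to whether they insist on exact optimality. Those that do usually need additional structure. Regular synthesis assumes a well-organized family of extremals \cite{piccoli00}. Feedback defined by directional derivatives is analyzed for a Lipschitz value function \cite{berkovitz89,frankowska89}, and a feedback that is optimal under sampling from all states is known for smooth unconstrained problems \cite{subbotina06}. Extremal aiming \cite{krasovskii88,clsw98} needs no regularity, but it is tuned to one initial condition or, for a terminal cost, to one level of the value function. Other constructions depend on the step size \cite{rowland91} or carry an auxiliary state \cite{altarovici13}.

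The second group accepts a fixed loss of performance. Near-optimal discontinuous feedback is available without state constraints \cite{nobakhtian00,bressan07}, and with state constraints under inward-pointing conditions \cite{ishii00,clarke02}. Smooth feedback can be near-optimal on average over initial states \cite{kunisch23}, although obstacles can prevent continuous policies from being optimal everywhere \cite{zou24}. In these approximation results the tolerance is built into the controller, and a smaller tolerance calls for a new controller.

In this work, we keep exact optimality and give up a small set of initial conditions instead. Our key idea is to discard this set in such a way that the remaining optimal trajectories fill a compact set $\Gamma$ containing \emph{no other continuous motion}. Optimality then reduces to invariance: a feedback that keeps the state in $\Gamma$ can only generate optimal trajectories. Invariance of a closed set can be enforced by aiming, which does not differentiate any value function.

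To summarize, the contribution of this letter is two-fold. 1) Under the standing assumptions of \cite{wang24}, with a compact control set, we prove that one memoryless feedback is exactly safe and optimal outside a set of arbitrarily small measure, with unique closed-loop solutions and convergent sampled trajectories (Theorem~\ref{thm:main}). Under either of two further conditions, the sampled costs converge as well and the same feedback is near-optimal from every feasible initial condition. To our knowledge, the exact statement is new for Lipschitz data even without state constraints. 2) We prove that in general the exceptional set must have positive measure, and that its complement cannot be chosen open (Theorems~\ref{thm:island} and~\ref{thm:cantor}). In particular, the controller sought in \cite{wang24} does not always exist.

\section{Problem Formulation}\label{sec:problem}

We consider the system $\dot x=f(x,u)=f_1(x)+f_2(x)u$ with $x\in\R^n$ and $u\in\U$. Throughout, we assume that
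\begin{itemize}
\item $\U\subset\R^m$ is nonempty, compact, and convex;
\item $f_1$, $f_2$, the running cost $r:\R^n\times\U\to\R$, and the final cost $\phi:\R^n\to\R$ are bounded and Lipschitz;
\item $r$ is convex in $u$, and $l:\R^n\to\R$ is Lipschitz.
\end{itemize}
Let $M\ge1$ bound $|f|$, and let $L\ge1$ be a Lipschitz constant of $l$ and of each $f(\cdot,u)$. An \emph{initial condition} is a point $z=(x,t)$ of $Z=\R^n\times[0,T]$, which carries the Euclidean norm. We write $\xi_z^{\bu}$ for the trajectory from $z$ under a measurable control signal $\bu$.

\begin{problem}[State-Constrained Optimal Control Problem]\label{prob}
For a safety margin $c\in\R$, minimize
\begin{equation}
J(z,\bu)=\int_t^T r(\xi_z^{\bu}(\tau),\bu(\tau))\,d\tau+\phi(\xi_z^{\bu}(T))
\end{equation}
subject to
\begin{equation}\label{eq:safe}
J_s(z,\bu)=\min_{\tau\in[t,T]}l(\xi_z^{\bu}(\tau))\ge c .
\end{equation}
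\end{problem}

The case $c=0$ is the problem of \cite{wang24}. A control is \emph{safe} if it satisfies \eqref{eq:safe}, and \emph{optimal} if it is safe and attains the infimum $V(z)$. The \emph{safe set} is $\Sf=\{V_s\ge c\}$, where $V_s(z)=\max_{\bu}J_s(z,\bu)$, and we assume that it is nonempty. We use the two standard ways of running a discontinuous feedback.

\begin{definition}[Closed-Loop and Sampled Solutions]
Let $\pi:Z\to\U$ and $z=(x,t)$. A control signal $\bu$, with its trajectory $\xi=\xi_z^{\bu}$, is a \emph{closed-loop} (Carath\'eodory) \emph{solution} from $z$ if $\bu(\tau)=\pi(\xi(\tau),\tau)$ for a.e.\ $\tau\in[t,T]$. It is an \emph{$h$-sampled solution} if, for some partition $t=\tau_0<\dots<\tau_N=T$ with steps at most $h$, we have $\bu=\pi(\xi(\tau_k),\tau_k)$ on each $[\tau_k,\tau_{k+1})$.
\end{definition}

The partition is arbitrary, and the feedback knows neither the partition nor the initial condition. Our goal is a feedback whose closed-loop solutions, and the limits of whose sampled solutions, solve Prob.~\ref{prob}.

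\section{Background: Compactness and Measurable Selection}

In this section, we recall three standard facts. Let $\mathbb U$ be the set of measurable maps $[0,T+1]\to\U$. With the weak topology of $L^2$, it is compact and metrizable. The extra unit of time only serves to prolong trajectories past $T$. We set $\xi_z^{\bu}(\tau)=x$ for $\tau<t$.

\emph{Fact 1.} The map $(z,\bu)\mapsto\xi_z^{\bu}$ is continuous from $Z\times\mathbb U$ to $C([0,T+1])$, by Gronwall's inequality and because $f$ is affine in $u$. Hence $J_s$ is continuous. The cost $J$ is lower semicontinuous by convexity, and it is continuous if $\mathbb U$ is given the $L^2$ norm. Consequently, $\Sf$ is closed, optimal controls exist on $\Sf$, and $V$ is lower semicontinuous, jointly in $z$ and $c$.

\emph{Fact 2} (Arsenin--Kunugui \cite[Thm.~18.18]{kechris95}). Let $X$ and $Y$ be Polish spaces, and let $P\subset X\times Y$ be a Borel set whose sections $P_x$ are compact. Then $\{x:P_x\ne\emptyset\}$ is Borel, and on this set there is a Borel map $x\mapsto y(x)\in P_x$.

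\emph{Fact 3} \cite[Ch.~III]{bardi97}. Without the constraint \eqref{eq:safe}, the value function is Lipschitz on $Z$ and satisfies the dynamic programming principle.

\section{Method}

We first select one optimal control for each initial condition, so that selected trajectories may merge but never split. We then remove a small set of initial conditions to obtain $\Gamma$, and we build a feedback that keeps the state in $\Gamma$. Combining it with a near-optimal feedback away from $\Gamma$ gives the main theorem. Finally, we give a criterion for the second of the two conditions below.

Fix a finite Borel measure $\mu$ on $Z$. For example, $\mu$ may be volume on a bounded region, or a distribution of states at time zero. The following conditions are used only to control the cost of \emph{sampled} solutions.
\begin{itemize}
\item[(C1)] $r$ does not depend on $u$.
\item[(C2)] For $\mu$-a.e.\ $z\in\Sf$, every optimal control from $z$ agrees a.e.\ on $[t,T]$ with a continuous function.
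\end{itemize}

\subsection{Selecting Consistent Optimal Controls}

Fix $u_0\in\U$. The next result uses Krylov's method of successive minimization \cite{krylov73,cardona20}.

\begin{proposition}\label{prop:select}
There is a Borel map $z\mapsto\bu_z$ from $\Sf$ to $L^2$ such that $\bu_z$ is optimal from $z$ and equals $u_0$ outside $[t,T]$. Moreover, writing $\xi_z=\xi_z^{\bu_z}$, for every $s\in[t,T]$ we have
\begin{equation}\label{eq:consistent}
\bu_{(\xi_z(s),s)}=\bu_z\quad\text{a.e.\ on }[s,T].
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi_1,\psi_2,\dots$ be dense in $L^2([0,T];\R^m)$, and put $I_j(t,\bu)=\int_t^T\psi_j^\top\bu\,d\tau$. Let $A_0(z)\subset\mathbb U$ be the set of optimal controls, and let $A_j(z)$ be the set of minimizers of $I_j(t,\cdot)$ over $A_{j-1}(z)$. These sets are nonempty, compact, and nested. All elements of their intersection give the same value to every $I_j(t,\cdot)$, so they agree a.e.\ on $[t,T]$. This defines $\bu_z$.

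Take $\bu\in A_j(z)$ and $z'=(\xi_z^{\bu}(s),s)$. Let $\bu|\bv$ equal $\bu$ before time $s$ and $\bv$ afterwards. We claim that $\bu\in A_j(z')$, and that $\bu|\bv\in A_j(z)$ for every $\bv\in A_j(z')$. For $j=0$, this is the principle of optimality. Assume it for $j-1$. Then $\bu\in A_{j-1}(z')$, and every $\bv\in A_{j-1}(z')$ has $\bu|\bv\in A_{j-1}(z)$. Thus
\[
I_j(s,\bv)-I_j(s,\bu)=I_j(t,\bu|\bv)-I_j(t,\bu)\ge0,
\]
with equality exactly when $\bu|\bv\in A_j(z)$. This proves the claim, and \eqref{eq:consistent} follows.

The graph of $A_0$ is Borel by Fact~1. If the graph of $A_{j-1}$ is Borel, then so is the function $z\mapsto\min_{A_{j-1}(z)}I_j(t,\cdot)$, since its sublevel sets are projections of Borel sets with compact sections. Hence every $A_j$ has a Borel graph. Fact~2 gives a Borel selection of $\bigcap_jA_j$, which we reset to $u_0$ outside $[t,T]$. Finally, the weak and norm topologies of the separable space $L^2$ have the same Borel sets.
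\end{proof}

\subsection{A Set That Contains Only Optimal Trajectories}

We now come to the central step. Property (iii) below concerns arbitrary continuous curves, which need not satisfy the dynamics.

\begin{proposition}\label{prop:rigid}
For every $\eps>0$ there is a nonempty compact set $\Gamma\subset\Sf$ with $\mu(\Sf\setminus\Gamma)<\eps$ such that:
\begin{itemize}
\item[(i)] if $a=(x,t)\in\Gamma$, then $(\xi_a(s),s)\in\Gamma$ for all $s\in[t,T]$;
\item[(ii)] the maps $a\mapsto\bu_a\in L^2$, $a\mapsto\xi_a$, and $a\mapsto V(a)$ are continuous on $\Gamma$;
\item[(iii)] every continuous curve $y:[t,T]\to\R^n$ whose graph lies in $\Gamma$ equals $\xi_{(y(t),t)}$ on $[t,T]$.
\end{itemize}
Under (C2), we can also arrange that
\begin{itemize}
\item[(iv)] the signals $\bu_a|_{[t,T]}$, $a=(x,t)\in\Gamma$, have a common modulus of continuity.
\end{itemize}
\end{proposition}

\begin{proof}
By Lusin's theorem, there is a compact $K_0\subset\Sf$ with $\mu(\Sf\setminus K_0)<\eps/2$ on which $z\mapsto\bu_z\in L^2$ is continuous. Under (C2), let $\omega_k(z)$ be the essential supremum of $|\bu_z(s)-\bu_z(s')|$ over $s,s'\in[t,T]$ with $|s-s'|\le1/k$. The functions $\omega_k$ are Borel, being limits of $L^p$ norms, and they tend to zero $\mu$-a.e. By Egorov's theorem, we can then choose $K_0$ so that the signals $\bu_z|_{[t,T]}$, $z\in K_0$, also have a common modulus of continuity.

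Take a rational $q\in[0,T]$ and a coordinate $i$. The image of $\mu|_{K_0}$ under $z\mapsto\xi_z^i(q)$ is a finite measure on $\R$, so it has at most countably many atoms. It therefore gives mass zero to some countable dense set, and arbitrarily small mass to a suitable open set $O_{q,i}$ containing that set. Choose these masses to have sum less than $\eps/2$, and put
\[
K=\{z\in K_0:\ \xi_z^i(q)\notin O_{q,i}\text{ for all }q,i\}.
\]
Then $K$ is compact and $\mu(\Sf\setminus K)<\eps$. Each set $D_q=\{\xi_z(q):z\in K\}$ is totally disconnected, because each of its coordinate projections misses a dense subset of $\R$. If $K$ is empty, we replace it by one point of $\Sf$ with $t=T$. Define the compact set
\[
\Gamma=\{(\xi_z(s),s):\ z=(x,t)\in K,\ t\le s\le T\}\supset K .
\]
Properties (i) and (iv) follow from \eqref{eq:consistent}.

For (ii), let $a_k=(\xi_{z_k}(s_k),s_k)\to a$, with $z_k\in K$. Every subsequence has a further subsequence along which $z_k\to z\in K$. Then $a=(\xi_z(s),s)$ with $s=\lim s_k$, and \eqref{eq:consistent} gives $\bu_{a_k}\to\bu_a$ in $L^2$. The other two maps are continuous by Fact~1.

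For (iii), fix a rational $q\in[t,T]$ and consider
\[
s\mapsto\xi_{(y(s),s)}(q),\qquad s\in[t,q].
\]
This map is continuous by (ii), and it takes values in $D_q$ by \eqref{eq:consistent}. It is therefore constant. Comparing $s=q$ with $s=t$ gives $y(q)=\xi_{(y(t),t)}(q)$. Both curves are continuous, so they coincide.
\end{proof}

\subsection{The Set of Cooptimal Controls}

We keep the state in $\Gamma$ by proximal aiming \cite{krasovskii88,clsw98}. Aiming with all of $\U$ would apply extreme controls, which may be expensive. In the spirit of \cite{wang24}, we impose a control constraint that depends on state and time.

Let $\Gamma^+$ be the compact set obtained from $\Gamma$ by prolonging its trajectories to time $T+1$ with the control $u_0$, and put $\bu_a\equiv u_0$ at the added points. Write $d(z)=\dist(z,\Gamma^+)$ and $g(x,u)=(f(x,u),1)$. For $z\in Z$, a nearest point of $\Gamma^+$ has time at most $T+d(z)$. Hence
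\begin{equation}\label{eq:violation}
\dist(z,\Gamma)\le(M+2)d(z),\quad l(x)\ge c-L(M+2)d(z).
\end{equation}

\begin{definition}[Set of Cooptimal Controls]
For $a=(x,t)\in\Gamma^+$ with $t<T+1$, we call $v(a)\in\U$ the \emph{initial value} of $\bu_a$ if $\frac1\sigma\int_t^{t+\sigma}|\bu_a-v(a)|\,d\tau\to0$ as $\sigma\downarrow0$. Let $G\subset\Gamma^+\times\U$ be the closure of the set of all pairs $(a,v(a))$. The \emph{set of cooptimal controls} at $a$ is $\U^*(a)=\{u:(a,u)\in G\}$.
\end{definition}

The initial value need not exist everywhere. However, by \eqref{eq:consistent} and Lebesgue's differentiation theorem, every $a=(x,t)\in\Gamma^+$ satisfies
\begin{equation}\label{eq:lebesgue}
v(\xi_a(s),s)=\bu_a(s)\quad\text{for a.e.\ }s\in[t,T+1].
\end{equation}

\begin{note}\label{note:cont}
Suppose that Proposition~\ref{prop:rigid}(iv) holds. On $\Gamma\cap\{t<T\}$, the function $v$ is then the locally uniform limit of the continuous functions $a\mapsto\frac1\sigma\int_t^{t+\sigma}\bu_a$. So $v$ is continuous on this set, and $\U^*(a)=\{v(a)\}$ there.
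\end{note}

\begin{proposition}\label{prop:aim}
There is a Borel map $\pi_\Gamma:Z\to\U$ that equals $v$ at every point of $\Gamma$ where $v$ exists and has the following property. If $d(z)<1$, then for some nearest point $a=(x',t')\in\Gamma^+$ of $z$,
\begin{equation}\label{eq:aim}
\pi_\Gamma(z)\in\U^*(a),\qquad(z-a)^\top g(x',\pi_\Gamma(z))\le0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $d(z)<1$ and let $a$ be a nearest point, so that $t'<T+1$. The curve $a(s)=(\xi_a(s),s)$, $s\ge t'$, lies in $\Gamma^+$. Thus the Lipschitz function $|z-a(s)|^2$ is minimal at $s=t'$, and its derivative is nonnegative on a set of positive measure in every interval $(t',t'+\sigma)$. Using \eqref{eq:lebesgue}, we find $s_k\downarrow t'$ with $(a(s_k),\bu_a(s_k))\in G$ and
\[
(z-a(s_k))^\top g(\xi_a(s_k),\bu_a(s_k))\le0 .
\]
Any cluster point $u$ of $\bu_a(s_k)$ satisfies $(a,u)\in G$ and $(z-a)^\top g(x',u)\le0$.

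The triples $(z,a,u)$ with these two properties and $|z-a|=d(z)$ form a closed set with compact sections. Fact~2 gives a Borel selection. For $z\in\Gamma$ we have $a=z$ and the inequality is trivial, so we may use $v(z)$ whenever it exists. This modification is Borel, since $v$ and its domain are defined by limits, over rational $\sigma$, of Borel functions. Where $d(z)\ge1$, we set $\pi_\Gamma=u_0$.
\end{proof}

Let $z=(x,t)$ with $d(z)<1$. Since $|x-x'|\le d(z)$, inequality \eqref{eq:aim} gives
\begin{equation}\label{eq:aim2}
(z-a)^\top g(x,\pi_\Gamma(z))\le L\,d(z)^2 .
\end{equation}
Let $z(\sigma)$ be the point reached by holding $\pi_\Gamma(z)$ for a time $\sigma$. It differs from $z+\sigma g(x,\pi_\Gamma(z))$ by at most $LM\sigma^2/2$. Expanding $|z(\sigma)-a|^2$, we obtain
\begin{equation}\label{eq:step}
d(z(\sigma))^2\le(1+2L\sigma)\,d(z)^2+C_0\sigma^2,
\end{equation}
where $C_0=LM+M^2+1$. By induction, every $h$-sampled solution of $\pi_\Gamma$ from $z$ satisfies
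\begin{equation}\label{eq:dist}
d(\xi(\tau),\tau)^2\le e^{2LT}\bigl(d(z)^2+C_0Th\bigr),\quad\tau\in[t,T],
\end{equation}
provided that the right-hand side is less than $1$.

\begin{proposition}\label{prop:converge}
Let $z_k\in Z$ converge to $a\in\Gamma$, let $h_k\to0$, and let $(\bu_k,\xi_k)$ be an $h_k$-sampled solution of $\pi_\Gamma$ from $z_k$. Then $\xi_k\to\xi_a$ uniformly on $[0,T]$. If (C1) or Proposition~\ref{prop:rigid}(iv) holds, then also $J(z_k,\bu_k)\to V(a)$.
\end{proposition}

\begin{proof}
Write $a=(x,t)$. The curves $\xi_k$ are $M$-Lipschitz, so every subsequence has a further subsequence with a uniform limit $y$. We have $y=x$ on $[0,t]$. By \eqref{eq:dist}, the graph of $y$ over $[t,T]$ lies in $\Gamma^+\cap Z=\Gamma$. Proposition~\ref{prop:rigid}(iii) gives $y=\xi_a$, so the whole sequence converges.

Under (C1), the cost depends only on the trajectory, and it converges. Under (iv), fix $s\in(t,T)$. By \eqref{eq:aim} and \eqref{eq:dist}, we have $\bu_k(s)\in\U^*(a_k)$ for points $a_k\to(\xi_a(s),s)$. Since $G$ is compact, Note~\ref{note:cont} gives $\bu_k(s)\to v(\xi_a(s),s)$. By \eqref{eq:lebesgue} and dominated convergence, $J(z_k,\bu_k)\to J(a,\bu_a)=V(a)$.
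\end{proof}

\subsection{Synthesizing the Exact Cooptimization Controller}

Away from $\Gamma$, we use a penalized problem. For $\lambda>0$, let
\[
r_\lambda(x,u)=r(x,u)+\lambda\min\{1,(c-l(x))_+\},
\]
and let $W_\lambda$ be the unconstrained value function for $r_\lambda$ and $\phi$. On $\Sf$, the functions $W_\lambda$ increase with $\lambda$ and are bounded above by $V$. The integral of $\min\{1,(c-l)_+\}$ along a minimizer is therefore $O(1/\lambda)$, so every weak cluster point of minimizers, as $\lambda\to\infty$, is safe. Fact~1 then gives $W_\lambda\uparrow V$ on $\Sf$. Since $V$ is continuous on the compact set $\Gamma$, Dini's theorem yields
\begin{equation}\label{eq:dini}
\max_\Gamma\,(V-W_\lambda)\to0\quad\text{as }\lambda\to\infty .
\end{equation}

The next result is the known construction of near-optimal feedback by inf-convolution; see \cite{clss97,nobakhtian00,ishii00}. We include a proof of the form we need.

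\begin{proposition}\label{prop:fallback}
For all $\lambda,\eta>0$ there are $h_0>0$ and a Borel map $\pi_0:Z\to\U$ such that every $h_0$-sampled solution of $\pi_0$, from any $z\in Z$, satisfies
\begin{equation}\label{eq:fallback}
\int_t^{\tau_k}r_\lambda(\xi,\bu)\,d\tau+W_\lambda(\xi(\tau_k),\tau_k)\le W_\lambda(z)+\eta
\end{equation}
at each of its partition times $\tau_k$.
\end{proposition}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $W=W_\lambda$. For $\kappa\in(0,1)$, put
\[
W^\kappa(z)=\min_{a\in Z}\Bigl\{W(a)+\frac{|z-a|^2}{2\kappa}\Bigr\}.
\]
Then $0\le W-W^\kappa\le\kappa\ell^2/2$. Using Fact~2, select a minimizer $a=(x',t')$ for each $z$. The vector $\zeta=(z-a)/\kappa$ satisfies $|\zeta|\le2\ell$. Let $\pi_0(z)$ be a Borel choice of a control attaining
\[
H(z)=\min_{u\in\U}\{\zeta^\top g(x',u)+r_\lambda(x',u)\}.
\]

Suppose $t'<T$. Follow a minimizer of the penalized problem from $a$ for a time $\sigma$, reaching $a_\sigma$. The dynamic programming principle and the minimality of $a$ give
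\[
-\int_{t'}^{t'+\sigma}\!\!r_\lambda=W(a_\sigma)-W(a)\ge\zeta^\top(a_\sigma-a)-\frac{|a_\sigma-a|^2}{2\kappa}.
\]
Dividing by $\sigma$ and letting $\sigma\downarrow0$ shows that $H(z)\le0$.

Now hold $\pi_0(z)$ for a time $\sigma\le h$, reaching $z(\sigma)$. Using $a$ as a competitor in the definition of $W^\kappa(z(\sigma))$, we get
\[
W^\kappa(z(\sigma))-W^\kappa(z)+\int_t^{t+\sigma}\!\!r_\lambda\le\sigma H(z)+C\sigma\Bigl(\kappa+\frac h\kappa\Bigr),
\]
where $C$ is independent of $z$, $\kappa$, and $h$. The steps with $t'=T$ start no earlier than $T-2\kappa\ell$, and $H\le C$ on them. Summing over the steps gives \eqref{eq:fallback} with $C'(\kappa+h/\kappa)$ in place of $\eta$. It remains to choose $\kappa$ and then $h_0$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, let $c$ be any margin, $\mu$ any finite Borel measure on $Z$, and $\eps>0$. There are a Borel feedback $\pi:Z\to\U$, a compact set $\Gamma\subset\Sf$ with $\mu(\Sf\setminus\Gamma)<\eps$, and $h_1>0$ such that the following hold.
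\begin{itemize}
\item[(a)] From every $z\in\Gamma$ there is exactly one closed-loop solution. It is safe, and its cost is $V(z)$.
\item[(b)] As $h\to0$, the trajectories of the $h$-sampled solutions from $z\in\Gamma$ converge to that of the closed-loop solution, uniformly in time, in $z$, and in the partition. For $h\le h_1$ they satisfy $J_s\ge c-C_1\sqrt h$, where $C_1$ depends only on $L$, $M$, and $T$.
\item[(c)] From every $z\in\Sf$, every $h_1$-sampled solution satisfies $J_s\ge c-\eps$.
\end{itemize}
If (C1) or (C2) holds, we can require in addition:
\begin{itemize}
\item[(d)] The costs of the sampled solutions in (b) converge uniformly to $V(z)$, and those in (c) are at most $V(z)+\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\eps\le1$. Put $\eta=\eps/3$ and $B=T\sup|r|+\sup|\phi|$. Take $\Gamma$ from Proposition~\ref{prop:rigid}, including (iv) if (C2) holds. By \eqref{eq:dini}, we can choose $\lambda$ such that
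\begin{equation}\label{eq:lambda}
V\le W_\lambda+\eta\ \text{ on }\Gamma,\qquad\frac{3B+1}{\lambda}<\frac{\eps^2}{2LM}.
\end{equation}
Take $\pi_0$ and $h_0$ from Proposition~\ref{prop:fallback}. Choose $\delta\in(0,1)$ with $L(M+2)\delta\le\eps$. Under (C1) or (C2), decrease $\delta$ so that every $\delta$-sampled solution of $\pi_\Gamma$, from any $z'\in Z$ with $d(z')\le\delta$, satisfies
\begin{equation}\label{eq:tail}
J(z',\bu)\le W_\lambda(z')+2\eta .
\end{equation}
If this were impossible, a sequence of violating initial conditions would converge to some $a\in\Gamma$, with steps tending to zero. Their costs would tend to $V(a)\le W_\lambda(a)+\eta$ by Proposition~\ref{prop:converge}, contradicting the continuity of $W_\lambda$.

Let $\rho=\delta e^{-(L+1)T}$, and define
\begin{equation}\label{eq:controller}
\begin{gathered}
\mathcal N=\{z=(x,t)\in Z:\ d(z)\le\rho e^{(L+1)t}\},\\
\pi=\pi_\Gamma\ \text{ on }\mathcal N,\qquad\pi=\pi_0\ \text{ on }Z\setminus\mathcal N .
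\end{gathered}
\end{equation}
Choose $h_1\le\min\{h_0,\delta,2\rho^2/C_0\}$ with $e^{2LT}C_0Th_1<1$. For $z\in\mathcal N$ and $\sigma\le h_1$, inequality \eqref{eq:step} gives
\[
d(z(\sigma))^2\le(1+2L\sigma+2\sigma)\rho^2e^{2(L+1)t}\le\rho^2e^{2(L+1)(t+\sigma)} .
\]
Thus an $h_1$-sampled solution of $\pi$ that is in $\mathcal N$ at a partition time stays in $\mathcal N$, and is from then on a sampled solution of $\pi_\Gamma$.

\textit{Part (a).} By \eqref{eq:lebesgue} and Proposition~\ref{prop:aim}, the optimal control $\bu_z$ is a closed-loop solution from $z\in\Gamma$. Let $y$ be the trajectory of any closed-loop solution from $z$, and put $e(s)=d(y(s),s)^2$. This function is Lipschitz and $e(t)=0$. Fix $s$ with $e(s)<\rho^2$, and let $a$ be the nearest point used in \eqref{eq:aim} at $(y(s),s)$. The function $s'\mapsto|(y(s'),s')-a|^2$ lies above $e$ and touches it at $s$. By \eqref{eq:aim2}, we get $\dot e\le2Le$ a.e.\ on $\{e<\rho^2\}$. Gronwall's inequality gives $e\equiv0$. Hence $y=\xi_z$ by Proposition~\ref{prop:rigid}(iii), and the control is $\bu_z$ by \eqref{eq:lebesgue}.

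\textit{Part (b).} Sampled solutions from $\Gamma$ with $h\le h_1$ use only $\pi_\Gamma$. They converge by Proposition~\ref{prop:converge}. The convergence is uniform because that proposition allows the initial condition to vary, $\Gamma$ is compact, and $a\mapsto\xi_a$ is continuous on $\Gamma$. By \eqref{eq:violation} and \eqref{eq:dist}, we can take $C_1=L(M+2)e^{LT}\sqrt{C_0T}$.

\textit{Part (c).} Take an $h_1$-sampled solution from $z\in\Sf$. Let $s$ be its first partition time in $\mathcal N$, or $s=T$ if there is none. Inequality \eqref{eq:fallback} holds at $s$. Since $W_\lambda\ge-B$ on $Z$ and $W_\lambda(z)\le V(z)\le B$, it gives
\[
\int_t^s\min\{1,(c-l(\xi))_+\}\,d\tau\le\frac{3B+1}{\lambda}.
\]
The function $l\circ\xi$ is $LM$-Lipschitz and starts at or above $c$. If it reached $c-\eps$ on $[t,s]$, the integral would be at least $\eps^2/(2LM)$, which \eqref{eq:lambda} excludes. After time $s$ we have $d\le\delta$, so $l\ge c-\eps$ by \eqref{eq:violation}.

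\textit{Part (d).} Uniform convergence of the costs follows as in (b), since $V$ is continuous on $\Gamma$. For the solution considered in (c), let $z'=(\xi(s),s)$. Inequality \eqref{eq:tail} holds at $z'$; when $s=T$ this is because $W_\lambda(\cdot,T)=\phi$. Using $r\le r_\lambda$ and \eqref{eq:fallback}, we conclude that
\[
J(z,\bu)\le\int_t^sr_\lambda+W_\lambda(z')+2\eta\le V(z)+3\eta .\qedhere
\]
\end{proof}

\begin{note}
Under (C2), Note~\ref{note:cont} shows that $\pi$ is continuous at every point of $\Gamma$ with $t<T$. The numerical example of \cite{wang24} satisfies (C1), once its data are cut off outside a large bounded set. Without (C1) or (C2), parts (a)--(c) still hold, but we do not prove (d). The difficulty is that sampled controls can chatter along an optimal trajectory, and a running cost such as $|x|+|u|$ charges for this.
\end{note}

\subsection{Continuity of Optimal Controls}

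We now verify (C2) for strongly convex control costs and almost every margin. Lipschitz continuity of optimal controls is classical under independence or order conditions on the constraint \cite{hager79,bonnans10}, and continuous differentiability of optimal trajectories is derived from the maximum principle in \cite{frankowska06}. Our argument uses neither. It relies on Clarke's observation that almost every constraint level is calm \cite{clarke76}.

\begin{proposition}\label{prop:c2}
Suppose that, for some $\alpha,\beta>0$, each function $r(x,\cdot)-\frac\alpha2|\cdot|^2$ is convex, $l-\frac\beta2|\cdot|^2$ is concave, and
\begin{multline}\label{eq:mixed}
|r(x,u)-r(x,u')-r(x',u)+r(x',u')|\\ \le\beta|x-x'||u-u'| .
\end{multline}
Then, for any finite Borel measure $\mu$, condition (C2) holds for Lebesgue-almost every margin $c$.
\end{proposition}

\begin{proof}
Write $V_c$ for the value at margin $c$. For $c\le V_s(z)$, let
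\[
\Lambda(z,c)=\sup_{\delta>0}\,\bigl(V_c(z)-V_{c-\delta}(z)\bigr)/\delta .
\]
By monotonicity, rational $\delta$ suffice, so $\Lambda$ is Borel. The function $c\mapsto V_c(z)$ is bounded and nondecreasing on $(-\infty,V_s(z)]$. It is thus differentiable a.e., and $\Lambda$ is finite wherever it is differentiable. By Fubini's theorem, for a.e.\ $c$ we have $\Lambda(z,c)<\infty$ for $\mu$-a.e.\ $z\in\Sf$. Fix such $c$ and $z$, and an optimal control $\bu$ with trajectory $\xi$. Every control $\bv$ satisfies
\begin{equation}\label{eq:calm}
J(z,\bu)\le J(z,\bv)+\Lambda\,(c-J_s(z,\bv))_+ .
\end{equation}

Partition $[t,T]$ into cells of length at most $h$. Let $\bar\bu$ be the cellwise average of $\bu$, let $\bar\xi$ be its trajectory, and put $E=\|\bu-\bar\bu\|_{L^2}$. Below, $C$ does not depend on the partition. The function $w(\tau)=\int_t^\tau(\bu-\bar\bu)$ vanishes at the nodes, and $\|w\|_{L^1}\le ChE$. Integration by parts gives
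\begin{multline*}
\xi(\tau)-\bar\xi(\tau)=\int_t^\tau\bigl[f(\xi,\bar\bu)-f(\bar\xi,\bar\bu)\bigr]\\
+f_2(\xi(\tau))w(\tau)-\int_t^\tau(f_2\circ\xi)'\,w .
\end{multline*}
By Gronwall's inequality, $|\xi-\bar\xi|\le C|w|+ChE$. So $\xi-\bar\xi$ is at most $ChE$ at the nodes and in $L^1$.

On each cell, $\bar\xi$ has an $LM$-Lipschitz derivative, so it stays within $Ch^2$ of its chord. Along the chord, the concavity assumption keeps $l$ above its smaller endpoint value minus $Ch^2$. Therefore
\[
J_s(z,\bar\bu)\ge c-C(hE+h^2).
\]
On a cell $I$ with left endpoint $s$, Jensen's inequality gives
\[
\int_I\bigl[r(\xi(s),\bu)-r(\xi(s),\bar\bu)\bigr]\ge\frac\alpha2\int_I|\bu-\bar\bu|^2 .
\]
Replacing $\xi(s)$ by $\xi(\tau)$ changes the sum over cells by at most $ChE$, by \eqref{eq:mixed}. Replacing $\xi$ by $\bar\xi$ in $r(\cdot,\bar\bu)$ and in $\phi$ costs another $ChE$. Hence $J(z,\bar\bu)\le J(z,\bu)-\frac\alpha2E^2+ChE$.

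Now \eqref{eq:calm} yields $\frac\alpha2E^2\le C(1+\Lambda)(hE+h^2)$, so $E\le C'h$. Apply this to the two partitions with interior nodes $t+2kh$ and $t+(2k+1)h$. For a.e.\ $\tau$, the times $\tau$ and $\tau+h$ share a cell in one of them. Thus $\|\bu(\cdot+h)-\bu\|_{L^2(t,T-h)}\le C''h$ for all small $h$. It follows that $\bu\in H^1(t,T)$, and so $\bu$ has a continuous version.
\end{proof}

\begin{note}
The hypotheses on $r$ hold for $r=r_1(x)+u^\top Ru$ with $R\succ0$. The hypothesis on $l$ holds for $l=\min\{1,\dist(\cdot,\mathcal O)^2\}$, for any closed obstacle set $\mathcal O$. For such costs, all four parts of Theorem~\ref{thm:main} therefore hold for arbitrary obstacles and almost every prescribed clearance in $(0,1)$.
\end{note}

\section{Case Study}

We use two examples to show that the exceptional set in Theorem~\ref{thm:main} is unavoidable. Both satisfy (C1), so the whole theorem applies to them.

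\subsection{A Boat Passing an Island}

A boat is carried by a current and steers sideways:
\[
\dot x_1=1,\qquad\dot x_2=u\in[-1,1],\qquad T=4 .
\]
Let $l=x_2^2-x_1$ and $r=x_2$. Let $\phi$ be a smooth function of $x_2$, equal to $100$ for $x_2\le-1$ and to $0$ for $x_2\ge1$. We modify $l$ and $r$ smoothly for $|x_2|>10$ to meet the standing assumptions. For any margin $c$, we use the coordinates $s=x_1+c$ and $y=x_2$, in which the constraint is $y^2\ge s$. Consider the bounded open set
\begin{multline*}
\Omega=\{(s,y,t):\ t>0,\ s<-\tfrac14,\\ -3<s-t<-2,\ -3<y+s<-\tfrac14\}.
\end{multline*}
Let $\Omega^+$ and $\Omega^-$ be its nonempty parts where $y>s+\frac14$ and $y<s+\frac14$, respectively. We call a feedback \emph{exact at $z$} if closed-loop solutions from $z$ exist and all of them are optimal.

\begin{theorem}\label{thm:island}
In this example, the following hold for every margin.
\begin{itemize}
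\item[(i)] No feedback is exact at Lebesgue-almost every $z\in\Omega$.
\item[(ii)] A feedback that has a safe closed-loop solution from every point of $\Sf$ is exact at no point of $\Omega^+$.
\end{itemize}
\end{theorem}

\begin{proof}
Trajectories from $\Omega$ stay in $\{|y|<7\}$ and end with $s\in(1,2)$. A safe one passes either above the island, with $y\ge\sqrt s$ for all $s>0$, or below it. The final cost is $0$ in the first case and $100$ in the second, while the running costs differ by less than $56$. So passing above is strictly better whenever it is possible.

Call the trajectory with $u\equiv-1$ the \emph{dive}. It is safe from $\Omega$, since along it $y<-(s+\frac14)\le-\sqrt s$ for $s\ge0$. It is also the pointwise lowest trajectory. Passing above requires $y\ge\frac12$ at $s=\frac14$, and hence $y\ge s+\frac14$ before that. From $\Omega^-$, the dive is therefore the unique optimal trajectory. From $\Omega^+$, the unique optimal trajectory is the lowest one that passes above. It dives until it meets the line $y=s+\frac14$, which happens at some $s<-\frac14$. It then climbs this line through the point $P=(-\frac14,0)$ to $(\frac14,\frac12)$, and finally follows $y=\sqrt s$.

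\textit{Part (i).} Suppose $\pi$ is exact a.e.\ in $\Omega$. The graphs of dives are parallel lines, and each dive from $\Omega^+$ enters $\Omega^-$ when it crosses $y=s+\frac14$. By Fubini's theorem, one of these lines contains a point $z\in\Omega^+$ at which $\pi$ is exact, together with points of $\Omega^-$ at which $\pi$ is exact and which accumulate at the crossing. Exactness at $z$ gives $\pi=-1$ a.e.\ on the line between $z$ and the crossing. Exactness at the other points gives $\pi=-1$ a.e.\ after the crossing. So the whole dive from $z$ is a closed-loop solution. It is not optimal, which is a contradiction.

\textit{Part (ii).} The points with $y=-(s+\frac14)$ and $|s|<\frac14$, at the times considered here, belong to $\Sf$. From them, every safe control equals $-1$ until $s=\frac14$, since this is the only way to have $|y|\ge\frac12$ at that moment. Suppose $\pi$ is exact at $z\in\Omega^+$. The optimal trajectory from $z$ is then a closed-loop solution, and it reaches $P$. Along the dive that leaves $P$ at that time, the safety hypothesis gives $\pi=-1$ a.e.\ until $s=\frac14$. Follow the optimal trajectory to $P$, then this dive to $s=0$, and then a safe closed-loop solution. The result is a closed-loop solution from $z$ that passes below the island, which is a contradiction.
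\end{proof}

Part (i) shows that Theorem~\ref{thm:main}(a) can fail if we demand $\mu(\Sf\setminus\Gamma)=0$. Part (ii) shows that, for closed-loop solutions, exactness on most of $\Sf$ can be incompatible with exact safety on all of $\Sf$.

\subsection{A Scalar Problem Without Constraints}

The set $\Gamma$ was obtained by removing preimages of dense open sets. Our second example shows that it cannot, in general, be replaced by an open set.

Let $\dot x=u\in[0,1]$, $T=1$, $\phi=0$, $l\equiv1$, and $c=0$. Let $\mathcal C\subset[0,1]$ be a closed nowhere dense set of measure $\frac34$. On $[0,1]$, put $r(x)=\int_0^x(2\cdot\mathbf 1_{\mathcal C}-1)$, and extend $r$ by constants. Then $r$ is $1$-Lipschitz, $r(0)=0$, and $r(1)=\frac12$. For $\theta\in(0,\frac12)$, let $x_\theta=\max\{x:r(x)\le\theta\}$. The set $D$ of these points has measure at least $\frac12$, since $r$ maps it onto $(0,\frac12)$.

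\begin{theorem}\label{thm:cantor}
In this example, let $\pi$ be any feedback. Let $\Sigma$ be the set of initial conditions from which every uniform limit of $h$-sampled trajectories, as $h\to0$, is optimal. Then $\Sigma$ has no interior point in $D\times(0,1)$.
\end{theorem}

\begin{proof}
An optimal trajectory that reaches some $x_\theta$ stays there, because $r$ is strictly larger to its right. An optimal trajectory from $x\in(0,1)\setminus\mathcal C$ moves at unit speed for some positive time. Indeed, $r$ is strictly decreasing on the gap of $\mathcal C$ that contains $x$. Any slower motion in this gap is improved by moving to its right end at unit speed and waiting there.

Suppose that $\Sigma$ contains a ball $\mathcal B\subset(0,1)^2$ of radius $R$ around $(x_\theta,t_0)$. Fix a small $h>0$ and a point $(x,t)\in\mathcal B$ with $x\notin\mathcal C$. Some $h$-sampled solution from this point has a partition time in $[t,t+h]$ at which $\pi\ge\frac12$. Otherwise, refining the partitions would produce a limit with speed at most $\frac12$ on $[t,t+h]$, which is not optimal. Follow that solution to this partition time, and then hold the control for a duration in $[h,2h]$. Since $\mathcal C$ is nowhere dense, we can choose the duration so that the new state is outside $\mathcal C$. This cycle lasts between $h$ and $3h$, and it advances the state by at least $h/2$.

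Start from $(x,t_0)$ with $x\notin\mathcal C$ and $0<x_\theta-x<R/100$. Repeat the cycle until time $t_0+R/2$; for small $h$, the trajectory remains in $\mathcal B$ meanwhile. Complete the partition with arbitrary steps of length at most $h$. We obtain a $2h$-sampled solution that advances by at least $R/12-O(h)$. As $h\to0$, a subsequence converges to a trajectory that passes $x_\theta$. This limit is not optimal, contradicting $(x,t_0)\in\Sigma$.
\end{proof}

\section{Conclusion}

In this work, we studied whether safety and performance can be cooptimized exactly by a memoryless state feedback. For finite-horizon control-affine problems under the assumptions of Section~\ref{sec:problem}, the answer is yes outside a set of initial conditions of arbitrarily small measure, with no controllability or differentiability. In general, that measure cannot be reduced to zero. The result has several limitations. First, it is an existence theorem, and we give neither an algorithm for $\Gamma$ nor a rate of convergence for sampled trajectories and costs. Second, at a positive step $h$, the constraint may be violated by $O(\sqrt h)$ even from $\Gamma$, and we do not treat measurement noise or disturbances. Finally, we prove convergence of sampled costs only under (C1) or (C2), and we do not know whether it can be achieved for every convex running cost.

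\end{document}
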